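\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ulam}{\underline{\lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Convergence and Error Bounds for Controllability
Allocation Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controllability allocation scores (CASs) divide an actuation budget among
prescribed inputs by optimizing the log-determinant or the inverse trace of an
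output controllability Gramian. For linear infinite-dimensional systems with
finitely many bounded inputs and outputs on a finite horizon, Inoue and Sato
analyzed spatial discretizations whose actuator-to-target responses converge in
$L^2$. If the continuum system is target controllable, the optimal values
converge, and so do the CASs when the continuum CAS is unique. If, in addition,
the Gramian map distinguishes allocations, the CAS error on fine meshes is
bounded linearly by the Gramian errors. We give a short, self-contained proof of
these results under the same assumptions and with error constants no larger than
theirs. Convergence follows because the exponentials of the negated objectives
converge uniformly on the whole simplex. The error bound follows from one
expansion in the eigenbases of the two optimal Gramians, with no Hessian bound,
gradient perturbation estimate, or a priori eigenvalue bound. For a target
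controllable system whose Gramian map does not distinguish allocations, the same
expansion and Hoffman's inequality still give a linear bound, on fine meshes,
for the distance to the set of continuum CASs.
\end{abstract}

\begin{keyword}
target controllability \sep actuator allocation \sep controllability Gramian
\sep spatial discretization \sep optimal experimental design
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

When a temperature or concentration field is steered by several actuators, the
designer must decide how much of a limited budget each actuator receives. The
governing equation can rarely be solved in closed form, so this decision is made
on a discretized model. Discretization can change the control properties of a
system \citep{Zuazua2005}. One therefore needs to know whether the computed
design approaches the design for the original equation, and how fast.

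Controllability scores \citep{SatoTerasaki2024} and their extension to
prescribed inputs and outputs, controllability allocation scores (CASs)
\citep{SatoCAS}, select the shares by optimizing a controllability Gramian.
Their volumetric and average-energy criteria correspond to D- and A-optimality
in experimental design \citep{SatoOED}. \citet{InoueSato2026} defined CASs for
infinite-dimensional systems and studied discretizations with convergent
actuator-to-target responses. For target controllable systems, their Theorem~4.5
gives convergence of the optimal values, and of the CASs when the continuum CAS
is unique. Their Theorem~4.9 adds an explicit error bound under a restricted
injectivity condition.

The existing proofs devote much of their effort to the singularity of the
objectives. For convergence, Inoue and Sato verify epi-convergence, properness,
and level-boundedness, and then invoke
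\citet[Theorem~7.33]{RockafellarWets1998}. In a related finite-dimensional
problem, \citet[Theorem~2]{SatoRandomized} avoids that theorem by first bounding
the optimal Gramians away from singularity, separately for each criterion. For
the error bound, Inoue and Sato derive such eigenvalue bounds, deduce that each
optimizer is feasible for the other problem, estimate the difference between the
two gradients, and apply the Hessian bounds of \citet[Lemma~6]{SatoPGD}.
\citet[Lemma~2]{YamadaSato2026} take the same steps to prove local Lipschitz
continuity of infinite-horizon scores of stable networks.

We show that these steps can be dispensed with. The tools that replace them are
classical. Treating singular matrices as points where a criterion vanishes is
customary in experimental design \citep{Pukelsheim1993}. Expanding a difference
of matrix functions in two eigenbases is a familiar way to obtain Frobenius-norm
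Lipschitz estimates; see \citet{Kittaneh1985} and \citet{Wihler2009} for such
estimates. We keep two elements of the argument of Inoue and Sato: their
elementary estimate of the Gramian errors, which we reprove, and the standard
device of adding the first-order conditions of two problems.

Our contributions, all under $L^2$ convergence of the responses, are the
following.
\begin{enumerate}
\item
We prove Theorem~4.5 of \citet{InoueSato2026} from the observation that
$e^{-f_h}\to e^{-f}$ uniformly on the simplex, where $f$ and $f_h$ are the
continuum and discretized objectives. The argument treats both criteria, and
both singular and nonsingular Gramians, at once.
\item
We compare the two optimal Gramians directly in a single inequality. Under
target controllability and restricted injectivity, it yields uniqueness and
their Theorem~4.9, with constants no larger than theirs.
\item
As a by-product, we show that target controllability alone gives a linear bound
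for the distance to the set of continuum CASs once the Gramian error is below an
explicit threshold. Only this extension uses a cited result, the inequality of
\citet{Hoffman1952}.
\end{enumerate}

Section~\ref{sec:problem} recalls the allocation problem and its
discretization. Section~\ref{sec:analysis} states the results, and
Section~\ref{sec:conclusion} summarizes them. All proofs are given in full in
\ref{app:proofs}.

\paragraph{Notation}
Vectors carry the Euclidean norm $\|\cdot\|$, and $\bm1$ is the vector of ones.
For matrices, $\langle X,Y\rangle:=\tr(X^\top Y)$, and $\|\cdot\|_{\rm F}$ is
the associated norm. On the space $\mathbb S^r$ of real symmetric $r\times r$
matrices, $\succeq$ and $\succ$ denote the semidefinite and definite orders, and
$\lambda_1(X)\leq\dots\leq\lambda_r(X)$ are the eigenvalues, with extremes
$\lambda_{\min}(X)$ and $\lambda_{\max}(X)$. We abbreviate $L^2(0,T;\R^r)$ to
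$L^2$ and use the conventions $e^{-\infty}=0$ and $-\log0=+\infty$.

\section{Problem Formulation}
\label{sec:problem}

This section recalls the setting of \citet{InoueSato2026}. The horizon $T>0$ is
fixed and is omitted from the notation.

\subsection{Controllability allocation problem}

Let $A$ generate a strongly continuous semigroup $S(t)$ on a real Hilbert space
$\cH$. Let $b_1,\ldots,b_m\in\cH$ with $m\geq2$, and let $C:\cH\to\R^r$ be
bounded and linear. An allocation is a point $p$ of the simplex
$\Delta_m:=\{p\in\R^m:p\geq0,\ \bm1^\top p=1\}$. It determines the
\emph{continuum system}
\begin{equation}
  \dot x(t)=Ax(t)+\sum_{i=1}^m\sqrt{p_i}\,b_iu_i(t),\qquad y(t)=Cx(t).
  \label{eq:system}
\end{equation}
The actuator-to-target responses, their Gramians, and the Gramian map
$\Phi:\R^m\to\mathbb S^r$ are
\[
  q_i(t):=CS(t)b_i,\qquad
  G_i:=\int_0^Tq_i(t)q_i(t)^\top\dd t,\qquad
  \Phi(v):=\sum_{i=1}^mv_iG_i.
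\]
Inoue and Sato write both $G(p,T)$ and $\Phi_T(p)$ for $\Phi(p)$.

The system is \emph{target controllable} if, for some $p\in\Delta_m$, the map
\[
  \mathcal R_pu:=\int_0^T\sum_{i=1}^m\sqrt{p_i}\,q_i(T-t)u_i(t)\dd t
\]
sends $L^2(0,T;\R^m)$ onto $\R^r$. Since $\mathcal R_p\mathcal R_p^*=\Phi(p)$,
this map is onto exactly when $\Phi(p)\succ0$. With $\Gamma:=\Phi(\bm1)$, we
have $(\min_ip_i)\Gamma\preceq\Phi(p)\preceq\Gamma$ on $\Delta_m$. Target
controllability is therefore equivalent to $\Gamma\succ0$, and it implies
$\Phi(p)\succ0$ whenever all $p_i$ are positive.

\paragraph{Controllability allocation scores}
The volumetric and average-energy objectives on $\Delta_m$ are
\[
  f_{\rm V}(p):=-\log\det\Phi(p),\qquad
  f_{\rm A}(p):=\tr\bigl(\Phi(p)^{-1}\bigr),
\]
both taken to be $+\infty$ when $\Phi(p)$ is singular. For
$s\in\{{\rm V},{\rm A}\}$, a \emph{CAS} is a minimizer of $f_s$ on $\Delta_m$
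at which $f_s$ is finite. To handle the two criteria together, we set
\[
  k:=1\quad\text{if }s={\rm V},\qquad k:=2\quad\text{if }s={\rm A}.
\]

\subsection{Spatial discretization}

A discretization with mesh parameter $h>0$ replaces $A$, $b_i$, and $C$ in
\eqref{eq:system} by finite-dimensional data $A_h$, $b_{i,h}$, and $C_h$. Its
responses are $q_{i,h}(t):=C_he^{tA_h}b_{i,h}$. From them we define $G_{i,h}$,
$\Phi_h$, $\Gamma_h$, $f_{s,h}$, target controllability, and CASs exactly as
above. Limits as $h\to0$ are taken within a given family of discretizations.

\begin{assumption}[Response consistency]
\label{ass:response}
For each $i$, $\varepsilon_{i,h}:=\|q_{i,h}-q_i\|_{L^2}\to0$ as $h\to0$.
\end{assumption}

\section{Theoretical Analysis}
\label{sec:analysis}

We first pass from response errors to Gramian errors, then prove convergence,
and finally bound the allocation error. As in \citet{InoueSato2026}, time
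integrals and minimizers are exact.

\subsection{Gramian consistency and target controllability}

Put $\delta_{i,h}:=(\|q_{i,h}\|_{L^2}+\|q_i\|_{L^2})\varepsilon_{i,h}$ and
\[
  \varepsilon_{G,h}:=\max_i\delta_{i,h},\qquad
  \varepsilon_{\Phi,h}:=\Bigl(\sum_i\delta_{i,h}^2\Bigr)^{1/2}.
\]

\begin{lemma}[Gramian errors]
\label{lem:gramian}
Under Assumption~\ref{ass:response}, $\varepsilon_{G,h}$ and
$\varepsilon_{\Phi,h}$ tend to zero. For $p\in\Delta_m$ and $v\in\R^m$,
\begin{equation}
  \|\Phi_h(p)-\Phi(p)\|_{\rm F}\leq\varepsilon_{G,h},\qquad
  \|\Phi_h(v)-\Phi(v)\|_{\rm F}\leq\varepsilon_{\Phi,h}\|v\|.
  \label{eq:gramian-errors}
\end{equation}
If $v\geq0$, then also
\begin{equation}
  \bigl|\lambda_{\min}(\Phi_h(v))^{1/2}-\lambda_{\min}(\Phi(v))^{1/2}\bigr|
  \leq\Bigl(\sum_iv_i\varepsilon_{i,h}^2\Bigr)^{1/2}.
  \label{eq:root-eigenvalue}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} See \ref{app:gramian}.

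\begin{remark}[Target controllability]
Inequality \eqref{eq:root-eigenvalue} is not used later, but it contains both
parts of Theorem~4.3 of \citet{InoueSato2026}. With $v=\bm1$, it shows that
$\Gamma\succ0$ implies $\Gamma_h\succ0$ for small $h$. If $\Phi(v)$ is singular,
where $v\in\Delta_m$ or $v=\bm1$, it gives
$\lambda_{\min}(\Phi_h(v))\leq\sum_iv_i\varepsilon_{i,h}^2$.
\end{remark}

\subsection{Optimal values and CASs}

The objectives $f_{s,h}$ need not converge uniformly, but the bounded functions
$e^{-f_{s,h}}$ do. This fact proves the following result, which is Theorem~4.5
of \citet{InoueSato2026} with a slightly stronger first part.

\begin{theorem}[Convergence]
\label{thm:convergence}
Let Assumption~\ref{ass:response} hold, and let $s\in\{{\rm V},{\rm A}\}$.
\begin{enumerate}
\item
If $h_n\to0$ and $p_n\to p$ in $\Delta_m$, then $f_{s,h_n}(p_n)\to f_s(p)$ in
$(-\infty,+\infty]$. In particular, $f_{s,h}$ epi-converges to $f_s$ on
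$\Delta_m$: we have $\liminf f_{s,h_n}(p_n)\geq f_s(p)$ for every such sequence,
and $\limsup f_{s,h_n}(p_n)\leq f_s(p)$ for the constant sequence $p_n=p$.
\item
Suppose that the continuum system is target controllable. Then it has a CAS.
For all small $h$, the discretized system is target controllable and has a CAS,
and
\[
  \min_{\Delta_m}f_{s,h}\longrightarrow\min_{\Delta_m}f_s\qquad(h\to0).
\]
If $h_n\to0$ and $p^\star_{s,h_n}$ are any CASs of the discretized systems,
every cluster point of $(p^\star_{s,h_n})$ is a continuum CAS.
\item
If, in part~2, the continuum CAS $p_s^\star$ is unique, then
$p^\star_{s,h_n}\to p_s^\star$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See \ref{app:convergence}.

\subsection{Error bounds under restricted injectivity}

The next lemma carries the whole quantitative argument. It requires neither
injectivity nor small errors, and it does not ask either optimizer to be
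feasible for the other problem.

\begin{lemma}[Comparison of optimal Gramians]
\label{lem:comparison}
Let $\Phi,\Psi:\R^m\to\mathbb S^r$ be the Gramian maps of two systems. Suppose
that $\|\Psi-\Phi\|_{\rm F}\leq\varepsilon_G$ at every point of $\Delta_m$ and
that $\|\Psi(v)-\Phi(v)\|_{\rm F}\leq\varepsilon_\Phi\|v\|$ for all $v\in\R^m$.
Let $p$ and $p'$ be CASs for $\Phi$ and $\Psi$, respectively, under the same
criterion. Let the eigenvalues of $M:=\Phi(p)$ and $N:=\Psi(p')$ lie in
$[\alpha,\beta]$, where $\alpha>0$. Then $d:=p'-p$ and $D:=\Phi(d)$ satisfy
\begin{equation}
  \frac{k}{\beta^{k+1}}\|D\|_{\rm F}^2
  \leq\frac{\sqrt r}{\alpha^k}\,\varepsilon_\Phi\|d\|
  +\frac{k}{\alpha^{k+1}}\,\varepsilon_G\|D\|_{\rm F}.
  \label{eq:comparison}
\end{equation}
In particular, all CASs of one system under one criterion have the same Gramian.
Moreover, if $c\|d\|\leq\|D\|_{\rm F}$ for some $c>0$, then
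\begin{equation}
  \|d\|\leq\frac{\beta^{k+1}}{kc^2}
  \left(\frac{\sqrt r}{\alpha^k}\,\varepsilon_\Phi
  +\frac{kc}{\alpha^{k+1}}\,\varepsilon_G\right).
  \label{eq:distance}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} See \ref{app:comparison}.

\medskip
Differences of allocations belong to
$\mathcal L:=\{v\in\R^m:\bm1^\top v=0\}$. Define
\[
  \chi:=\min_{v\in\mathcal L,\ \|v\|=1}\|\Phi(v)\|_{\rm F},\qquad
  \Lambda:=\max_{p\in\Delta_m}\lambda_{\max}(\Phi(p)).
\]

\begin{assumption}[Restricted injectivity; {\citealp[Condition~1]{SatoPGD}}]
\label{ass:injectivity}
The map $\Phi$ is injective on $\mathcal L$; equivalently, $\chi>0$.
\end{assumption}

\begin{theorem}[Allocation error]
\label{thm:error}
Let the continuum system be target controllable, and let
Assumptions~\ref{ass:response} and~\ref{ass:injectivity} hold. Then each
criterion has a unique continuum CAS $p_s^\star$. Fix any $\ulam$ with
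\begin{equation}
  0<\ulam<\min_{s\in\{{\rm V},{\rm A}\}}\lambda_{\min}(\Phi(p_s^\star)).
  \label{eq:range}
\end{equation}
There is $\bar h>0$ such that, for $0<h<\bar h$ and $s\in\{{\rm V},{\rm A}\}$,
the discretized system has a unique CAS $p_{s,h}^\star$,
\begin{equation}
  \Phi(p_s^\star),\quad\Phi_h(p_s^\star),\quad
  \Phi(p_{s,h}^\star),\quad\Phi_h(p_{s,h}^\star)\ \succeq\ \ulam I_r,
  \label{eq:floors}
\end{equation}
and
\begin{equation}
  \|p_{s,h}^\star-p_s^\star\|
  \leq\frac1{\mu_s}
  \left(\frac{\sqrt r}{\ulam^k}\,\varepsilon_{\Phi,h}
  +\frac{k\chi}{\ulam^{k+1}}\,\varepsilon_{G,h}\right),
  \qquad\mu_s:=\frac{k\chi^2}{\Lambda^{k+1}}.
  \label{eq:error}
\end{equation}
\end{theorem}

\noindent\emph{Proof.} See \ref{app:error}.

\begin{remark}[Comparison of constants]
The numbers $\mu_{\rm V}=\chi^2/\Lambda^2$ and $\mu_{\rm A}=2\chi^2/\Lambda^3$
are those of \citet[Theorem~4.9]{InoueSato2026}. Their bound is
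\eqref{eq:error} with $k\chi$ replaced by $k\|\Phi\|$, where
$\|\Phi\|:=\max_{\|v\|=1}\|\Phi(v)\|_{\rm F}\geq\chi$. Hence
Theorem~\ref{thm:error} implies their theorem. The value of $\ulam$ constructed
in their proof lies in the range \eqref{eq:range}, and \eqref{eq:floors} is
impossible above that range's upper endpoint. Their auxiliary Propositions~4.7
and~4.8 on strong convexity are neither used nor reproved here.
\end{remark}

Restricted injectivity necessarily fails when $m-1>r(r+1)/2$, that is, when
there are many actuators and few targets. The following supplement, on which
nothing above depends, covers this case too. It uses the fact that the optimal
allocations form a polytope, as is well known in experimental design
\citep{HarmanFilovaRosa2023}. Applying Hoffman's inequality to such a solution
set follows \citet{LuoTseng1992}.

\begin{corollary}[Error bound without injectivity]
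\label{cor:hoffman}
Let the continuum system be target controllable, and let
Assumption~\ref{ass:response} hold. Let $\mathcal P_s$ be the set of continuum
CASs for criterion $s$, and put $\gamma:=\lambda_{\min}(\Gamma)/m$. There is a
constant $K$, independent of $h$, such that whenever
$\varepsilon_{G,h}\leq\gamma/2$, the discretized system has a CAS, and each of
its CASs satisfies
\[
  \dist(p_{s,h}^\star,\mathcal P_s)\leq K\varepsilon_{\Phi,h}.
\]
\end{corollary}

\noindent\emph{Proof.} See \ref{app:hoffman}.

\section{Conclusion}
\label{sec:conclusion}

Assuming response consistency and target controllability, we obtained the
convergence theory of Inoue and Sato from uniform convergence of continuous
functions on the simplex. Under restricted injectivity, one comparison of the
two optimal Gramians then gave uniqueness and their error bound. Without
injectivity, the same comparison gave a linear bound for the distance to the set
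of continuum CASs on fine meshes. Response consistency must still be verified
for each equation and scheme, and we have not treated inexact minimizers.

\appendix
\section{Proofs for the Theoretical Analysis}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gramian}}
\label{app:gramian}

\begin{proof}
Apply $\|xx^\top-yy^\top\|_{\rm F}\leq(\|x\|+\|y\|)\|x-y\|$ to $q_{i,h}(t)$ and
$q_i(t)$, and integrate. The Cauchy--Schwarz inequality gives
\[
  \|G_{i,h}-G_i\|_{\rm F}\leq\delta_{i,h}
  \leq(2\|q_i\|_{L^2}+\varepsilon_{i,h})\varepsilon_{i,h}\longrightarrow0.
\]
Thus $\|\Phi_h(v)-\Phi(v)\|_{\rm F}\leq\sum_i|v_i|\delta_{i,h}$, which implies
both bounds in \eqref{eq:gramian-errors}.

For $v\geq0$ and a unit vector $\eta$, the number
$(\eta^\top\Phi(v)\eta)^{1/2}$ is the norm of
$(\sqrt{v_i}\,\eta^\top q_i)_{i=1}^m$ in $L^2(0,T;\R^m)$. Replacing each $q_i$
by $q_{i,h}$ changes this norm by at most
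$(\sum_iv_i\varepsilon_{i,h}^2)^{1/2}$. Minimizing over $\eta$ gives
\eqref{eq:root-eigenvalue}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convergence}}
\label{app:convergence}

\begin{proof}
Let $\psi_{\rm V}(t):=t$ and $\psi_{\rm A}(t):=e^{-1/t}$, with
$\psi_{\rm A}(0):=0$. Both functions are continuous on $[0,\infty)$. Hence
$J(X):=\prod_{j=1}^r\psi_s(\lambda_j(X))$ is continuous on the positive
semidefinite cone, and uniformly continuous on its bounded subsets. At every
point of $\Delta_m$,
\[
  g:=e^{-f_s}=J\circ\Phi,\qquad g_h:=e^{-f_{s,h}}=J\circ\Phi_h.
\]
So $g$ and $g_h$ are continuous, and \eqref{eq:gramian-errors} gives
\[
  \omega_h:=\max_{\Delta_m}|g_h-g|\longrightarrow0.
\]

If $p_n\to p$, then $g_{h_n}(p_n)\to g(p)$. Taking $-\log$ proves part~1.

Target controllability means $\max g>0$, and the CASs are then the maximizers of
$g$, which exist by compactness. The same is true of $g_h$. Since
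$|\max g_h-\max g|\leq\omega_h$, the discretized system is target controllable
and has a CAS for small $h$, and $-\log\max g_h\to-\log\max g$. Each of its CASs
satisfies
\[
  g(p^\star_{s,h})\geq\max g_h-\omega_h\geq\max g-2\omega_h,
\]
so every cluster point maximizes $g$. This proves part~2. Part~3 follows because
a sequence in a compact set with only one cluster point converges.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comparison}}
\label{app:comparison}

\begin{proof}
At $X\succ0$, the derivatives of $-\log\det X$ and $\tr(X^{-1})$ in a symmetric
direction $Y$ are $-\langle X^{-1},Y\rangle$ and $-\langle X^{-2},Y\rangle$. A
short step from a CAS toward any $\tilde p\in\Delta_m$ keeps the Gramian
positive definite and cannot lower the objective. Hence
\begin{equation}
  \langle M^{-k},\Phi(\tilde p-p)\rangle\leq0,\qquad
  \langle N^{-k},\Psi(\tilde p-p')\rangle\leq0
  \qquad(\tilde p\in\Delta_m).
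  \label{eq:first-order}
\end{equation}
Take $\tilde p=p'$ in the first inequality and $\tilde p=p$ in the second. Their
sum gives
\begin{equation}
  \langle M^{-k}-N^{-k},D\rangle
  \leq\langle N^{-k},\Psi(d)-\Phi(d)\rangle
  \leq\frac{\sqrt r}{\alpha^k}\,\varepsilon_\Phi\|d\|.
  \label{eq:upper}
\end{equation}

Choose orthonormal eigenbases with $Mw_i=\sigma_iw_i$ and $Nz_j=\tau_jz_j$, and
write $X_{ij}:=w_i^\top Xz_j$. These are orthonormal coordinates for the
Frobenius inner product. By the mean value theorem,
$\sigma_i^{-k}-\tau_j^{-k}=\theta_{ij}(\tau_j-\sigma_i)$ for some
$\theta_{ij}\in[k\beta^{-k-1},k\alpha^{-k-1}]$. Multiplying by $w_i^\top z_j$
yields
\[
  (M^{-k}-N^{-k})_{ij}=\theta_{ij}(N-M)_{ij}.
\]
Now $N-M=D+E$, where $E:=\Psi(p')-\Phi(p')$ has norm at most $\varepsilon_G$.
Therefore
\[
  \langle M^{-k}-N^{-k},D\rangle
  =\sum_{i,j}\theta_{ij}(D_{ij}+E_{ij})D_{ij}
  \geq\frac{k}{\beta^{k+1}}\|D\|_{\rm F}^2
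  -\frac{k}{\alpha^{k+1}}\,\varepsilon_G\|D\|_{\rm F}.
\]
Together with \eqref{eq:upper}, this is \eqref{eq:comparison}.

For $\Psi=\Phi$ we may take $\varepsilon_G=\varepsilon_\Phi=0$, so $D=0$.
Finally, suppose that $c\|d\|\leq\|D\|_{\rm F}$ and $d\neq0$. Divide
\eqref{eq:comparison} by $\|D\|_{\rm F}$ and use $c\|d\|\leq\|D\|_{\rm F}$ on
both sides to obtain \eqref{eq:distance}. The case $d=0$ is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}
\label{app:error}

\begin{proof}
Fix $s$. CASs exist by Theorem~\ref{thm:convergence}. The map $\Phi$ is
injective on $\mathcal L$, and by \eqref{eq:gramian-errors} so is $\Phi_h$ once
$\varepsilon_{\Phi,h}<\chi$. Since all CASs of one system have the same Gramian
(Lemma~\ref{lem:comparison}), both CASs are unique.
Theorem~\ref{thm:convergence} now gives $p_{s,h}^\star\to p_s^\star$. By
\eqref{eq:gramian-errors}, all four matrices in \eqref{eq:floors} converge to
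$M:=\Phi(p_s^\star)\succ\ulam I_r$, so \eqref{eq:floors} holds for small $h$.

Apply \eqref{eq:distance} with $\Psi=\Phi_h$ and $c=\chi$, taking for $\alpha$
and $\beta$ the smallest and the largest of the eigenvalues of $M$ and
$\Phi_h(p_{s,h}^\star)$. As $h\to0$,
\[
  \alpha\to\lambda_{\min}(M)>\ulam,\qquad
  \beta\to\lambda_{\max}(M)\leq\Lambda.
\]
The coefficients of $\varepsilon_{\Phi,h}$ and $\varepsilon_{G,h}$ in
\eqref{eq:distance} thus converge to limits strictly smaller than the
corresponding coefficients in \eqref{eq:error}. Hence \eqref{eq:error} holds for
small $h$. Take the smaller of the thresholds for the two criteria.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hoffman}}
\label{app:hoffman}

\begin{proof}
Let $\bar p:=\bm1/m$ and $\varepsilon_{G,h}\leq\gamma/2$. Then $\Phi(\bar p)$
and $\Phi_h(\bar p)$ are both $\succeq(\gamma/2)I_r$. In particular,
$\max g_h>0$ in \ref{app:convergence}, so a CAS $p':=p_{s,h}^\star$ exists. Put
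$N:=\Phi_h(p')$ and $\tau:=\lambda_{\min}(N)$. Condition \eqref{eq:first-order}
with $\tilde p=\bar p$ gives
\[
  \tfrac{\gamma}{2}\,\tau^{-k}\leq\langle N^{-k},\Phi_h(\bar p)\rangle
  \leq\tr(N^{1-k})\leq r\tau^{1-k}.
\]
Thus $\tau\geq\gamma/(2r)$, and the same argument applies to the common Gramian
$M$ of the continuum CASs. We may therefore use $\alpha=\gamma/(2r)$ and
$\beta=\Lambda+\gamma/2$ in Lemma~\ref{lem:comparison}.

The theorem of \citet{Hoffman1952} states that, for every nonempty polyhedron
$P=\{x:Fx\leq a\}$, there is $H>0$ with $\dist(x,P)\leq H\|(Fx-a)_+\|$ for all
$x$, where $(\cdot)_+$ is the componentwise positive part. By
Lemma~\ref{lem:comparison}, $\mathcal P_s=\{p\in\Delta_m:\Phi(p)=M\}$, which is
a nonempty polyhedron. A point of $\Delta_m$ can violate only the constraint
$\Phi(p)=M$, so there is $c>0$, independent of $h$, with
\[
  c\,\dist(x,\mathcal P_s)\leq\|\Phi(x)-M\|_{\rm F}\qquad(x\in\Delta_m).
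\]
Let $p$ be the point of $\mathcal P_s$ nearest to $p'$. Then
$c\|d\|\leq\|D\|_{\rm F}$, and the claim follows from \eqref{eq:distance} and
$\varepsilon_{G,h}\leq\varepsilon_{\Phi,h}$.
\end{proof}

\end{document}
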